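# When can a wide network be learned? The exact Bayes risk with as many samples as parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayes-optimal learning of a random two-layer network with $k$ neurons in dimension $d$ from $n=\alpha kd$ noisy samples. When $k$ is proportional to $d$, the limiting risk has been predicted by the replica method but, to our knowledge, proved only for the quadratic activation. We prove the predicted formulas for the mutual information and the Bayes risk for every square-integrable activation whose second Hermite coefficient vanishes. This includes tanh, the sigmoid and the sign function. The result holds for all widths $1\ll k\ll d^{3/2}$, and for $k\gg d$ it needs no condition on that coefficient. For a general class of weight distributions, it reduces the network to a denoising problem for one neuron. For spherical weights and equal readouts, the risk drops discontinuously at an explicit threshold. For Lipschitz activations, this threshold tends to $n=kd$ as the noise vanishes.

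## 1 Introduction

The teacher–student model is a standard setting for studying how much data a neural network requires. An unknown network
$$f(x)=\frac1{\sqrt k}\sum_{i=1}^k a_i\,\varphi(\langle w_i,x\rangle),\qquad x\in\mathbb R^d,$$
has i.i.d. neurons $\theta_i=(a_i,w_i)$, collected in $\Theta$. The learner knows $\varphi$ and the law of the neurons, and observes $D_n=(x_j,y_j)_{j\le n}$, where
$$y_j=f(x_j)+\sqrt\Delta\,z_j .$$
The inputs $x_j\sim N(0,I_d)$ and noises $z_j\sim N(0,1)$ are independent, and $\Delta>0$ is fixed. The quantities of interest are the mutual information and the Bayes risk at a fresh input $x$:
$$I_n=I(\Theta;D_n),\qquad \varepsilon_n=\mathbb E\big(f(x)-\mathbb E[f(x)\mid D_n,x]\big)^2 .$$

Both are well understood for fixed $k$ [1, 3]. They are also understood when $k$, $d$ and $n$ are proportional, in which case only the linear part of $f$ is learned [6, 8]. Individual neurons are expected to become learnable when $n$ is comparable to the number of parameters $kd$, a phenomenon known as *specialization* [2, 20]. This paper addresses the following question: *what is the exact Bayes risk when the width grows with the dimension and $n$ is proportional to $kd$?*

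### 1.1 Overview

Expand $\varphi=\sum_\ell\mu_\ell h_\ell$ in orthonormal Hermite polynomials. After rescaling $\Delta$, we may assume $\sum_\ell\mu_\ell^2\le1$. Put
$$g(q)=\sum_{\ell\ge3}\mu_\ell^2q^\ell .$$
We let $d\to\infty$ with $n=\lfloor\alpha kd\rfloor$ for a fixed $\alpha>0$, under the following conditions.

**(i) Growing width.** We have $k\to\infty$ and $k=o(d^{3/2})$.

**(ii) Activation.** Either $\mu_2=0$ or $k/d\to\infty$.

**(iii) Uniform weights.** All $a_i=1$, and $w_i$ is uniform on the unit sphere or on $\{\pm d^{-1/2}\}^d$.

Condition (iii) only simplifies the statement, and is relaxed in Theorem 3.1. Let $I_0(r)=\frac12\log(1+r)$ for the sphere and $I_0(r)=r-\mathbb E\log\cosh(r+\sqrt r z)$ for the cube, where $z\sim N(0,1)$. Define
$$R(q)=\sup_{r\ge0}\Big\{I_0(r)-\frac r2(1-q)\Big\}.$$

**Theorem 1.1 (Simplified main result).** *Under (i)–(iii),*
$$\frac{I_n}{kd}\longrightarrow\mathcal I(\alpha)=\min_{0\le q\le1}\Big\{R(q)+\frac\alpha2\log\Big(1+\frac{g(1)-g(q)}\Delta\Big)\Big\}.\tag{1}$$
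*If the concave function $\mathcal I$ is differentiable at $\alpha$, which excludes at most countably many values, then $\varepsilon_n\to g(1)-g(q_\alpha)$ for any minimizer $q_\alpha$.*

### 1.2 Examples

Every activation that is odd up to an additive constant has $\mu_2=0$. The theorem therefore covers tanh, erf, sigmoid and sign networks with $k$ proportional to $d$. It covers ReLU networks when $d\ll k\ll d^{3/2}$.

For the sphere, $R(q)=-\frac12(q+\log(1-q))$, and the transition can be located explicitly.

**Corollary 1.2 (Specialization threshold).** *In Theorem 1.1, take spherical weights and suppose $g(1)>0$. Let*
$$\alpha_c=\min_{0<q<1}\frac{q+\log(1-q)}{\log\big(1-g(q)/(\Delta+g(1))\big)},$$
*and let $q_c>0$ be the smallest minimizer. Then $\alpha_c>1$, and the following hold.*

1. *If $\alpha<\alpha_c$, then $\varepsilon_n\to g(1)$.*
2. *If $\alpha>\alpha_c$, then $\limsup\varepsilon_n\le g(1)-g(q_c)$.*
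3. *If $\varphi$ is Lipschitz, then $\alpha_c\to1$ as $\Delta\to0$. Moreover, $\limsup\varepsilon_n\le C_\varphi\Delta^{1-1/\alpha}$ for all $\alpha>1$ and $\Delta<1$.*

The value $g(1)$ is the limiting error of the best polynomial of degree two. Thus, with fewer samples than parameters, no learner asymptotically beats that polynomial at any positive noise level. For Lipschitz activations and small noise, slightly more samples than parameters suffice to learn almost all of $f$.

### 1.3 Significance

**1.** We prove the replica prediction of [2] for one hidden layer, Gaussian label noise and $\mu_2=0$, including unequal readouts (Theorem 3.2).

**2.** We establish the specialization transition with width and dimension growing together. The classical calculations take $d\to\infty$ before $k\to\infty$ [1, 20].

**3.** The general theorem does not require the weights to have independent coordinates or any symmetry.

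### 1.4 Related work

Specialization was predicted in the physics literature on committee machines [20]. Rigorous formulas were obtained for one neuron in [3] and for fixed width in [1]. For proportional $k$, $d$ and $n$, equivalence to a linear model was conjectured in [8] and proved in [6].

In the regime $k\asymp d$, $n\asymp d^2$, the quadratic activation leads to a matrix sensing problem, which was solved in [12, 21]. Barbier, Camilli, Nguyen, Pastore and Skerk [2] treat general activations by a non-rigorous replica calculation. The formulas we prove in this regime are theirs.

Our proof uses several established methods. Side information as a route to overlap concentration is used in [13, 4]. Computing the information in one further sample by a conditional central limit theorem is due to Reeves and Pfister [19]. Integration along characteristics follows adaptive interpolation [4] and the Hamilton–Jacobi approach [14]. Our single-neuron problem is a spiked tensor model, for which formulas of the same type are known [7, 11].

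The new step is Lemma C.7, which shows that overlaps between *different* neurons of the teacher and of a posterior sample are negligible in total. It combines noise stability of the posterior mean with hypercontractivity. The use of hypercontractivity to show that a delocalized random index is sensitive to noise is familiar from the theory of chaos in disordered systems [5].

## 2 Preliminaries

### 2.1 Notation

We write $N=kd$ and $X=(x_j)_{j\le n}$. Euclidean norms, and $L^2$ norms under $N(0,I_d)$, are written $|\cdot|$. Logarithms are natural. Constants $c,C$ never depend on $d$.

A star denotes a posterior sample. Thus $\Theta$ and $\Theta^*$ are independent and identically distributed given the observations.

### 2.2 Admissible priors

**Definition 2.1.** A sequence of laws of $\theta=(a,w)\in[-1,1]\times S^{d-1}$ is *admissible* if:

- **(P1)** For some $c>0$, $\mathbb E\exp(cd\langle w,u\rangle^2)\le2$ for all unit vectors $u$.
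- **(P2)** We can write $\theta=G_d(\xi)$, with $\xi$ a standard Gaussian vector of any finite dimension, so that
$$\lim_{\rho\uparrow1}\limsup_{d\to\infty}\mathbb E|G_d(\xi)-G_d(\xi')|^2=0,$$
where $\xi'$ is a $\rho$-correlated copy of $\xi$.

The sphere and the cube are admissible, through $\xi/|\xi|$ and $\operatorname{sign}(\xi)/\sqrt d$. An independent readout with any fixed law on $[-1,1]$ may be added as a function of one more Gaussian coordinate. Condition (P2) then follows from $L^2$ continuity of the Ornstein–Uhlenbeck semigroup.

### 2.3 Single-neuron information

**Definition 2.2.** Let $Z_\ell$ be independent tensors with standard Gaussian entries. The *single-neuron information* is
$$J_d(s)=\frac1d\,I\Big(\theta;\big(\sqrt{ds}\,\mu_\ell\,a\,w^{\otimes\ell}+Z_\ell\big)_{\ell\ge3}\Big),\qquad s\ge0 .$$

This function is concave with slopes in $[0,\frac12]$, so it always converges along a subsequence.

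## 3 Main results

**Theorem 3.1.** *Assume (i) and (ii). Let the prior be admissible, and suppose $J_d\to J$ pointwise. Then*
$$\frac{I_n}{kd}\longrightarrow\mathcal I(\alpha)=\min_{0\le M\le1}\ \sup_{s\ge0}\Big\{J(s)-\frac{sM}2+\frac\alpha2\log\Big(1+\frac M\Delta\Big)\Big\}.\tag{2}$$
*If $\mathcal I$ is differentiable at $\alpha$, then the minimizer $M_\alpha$ is unique and $\varepsilon_n\to M_\alpha$.*

The prior and the activation enter only through $J$. In particular, the limit does not depend on the ratio $k/d$.

### 3.1 Example: unequal readouts

**Theorem 3.2.** *Assume (i) and (ii). Let $w$ be uniform on the sphere or the cube, and let $a$ be independent of $w$, with a fixed law on $[-1,1]$. For measurable $q:[-1,1]\to[0,1]$, put $M(q)=\mathbb E\big[a^2(g(1)-g(q(a)))\big]$. Then*
$$\frac{I_n}{kd}\longrightarrow\mathcal I(\alpha)=\inf_q\Big\{\mathbb ER(q(a))+\frac\alpha2\log\Big(1+\frac{M(q)}\Delta\Big)\Big\}.$$
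*Where $\mathcal I$ is differentiable, $\varepsilon_n\to\Delta(e^{2\mathcal I'(\alpha)}-1)$. This limit equals $M(q)$ for every minimizer $q$.*

**Remark 3.3 (Other conventions).** The same limits hold if the readouts are revealed to the learner. For Lipschitz $\varphi$, the spherical limits also hold for $w\sim N(0,I_d/d)$. Both claims are checked in §C.4.

## 4 Evaluating the single-neuron information

Theorem 3.2 follows from Theorem 3.1 and the next computation.

**Proposition 4.1.** *For the priors of Theorem 3.2,*
$$J_d(s)\longrightarrow\mathbb E_a\min_{0\le q\le1}\Big\{R(q)+\frac{sa^2}2\big(g(1)-g(q)\big)\Big\}.$$

This is a version of the spiked tensor formula [7, 11]. We include a short proof that covers the sphere and infinitely many tensor orders.

## 5 Limitations and future work

First, the case $k=O(d)$ with $\mu_2\ne0$ is not covered. In particular, ReLU networks of proportional width remain open. The quadratic part of the network then couples the neurons, and our decoupling argument does not apply.

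Second, we use $k=o(d^{3/2})$ to bound cubic overlaps in absolute value. Cancellation may allow larger widths.

Third, the results concern Gaussian inputs and Gaussian label noise. They give no rate of convergence, and the limit $\Delta\to0$ is taken after $d\to\infty$.

Finally, the results are statistical. We do not claim that the Bayes risk can be attained in polynomial time.

## A The proof of Proposition 4.1

We use facts (F1)–(F6) and Lemmas C.1–C.4 below, none of which involves the network.

By (F2) and (F3), discarding tensor orders above $L$ changes $J_d(s)$ by at most $\frac s2\sum_{\ell>L}\mu_\ell^2$. The same bound holds for the claimed limit. We may therefore assume that $g$ is a polynomial.

Let $Y$ be the tensor observation. Since $a$ and $w$ are independent,
$$I(a;Y)\le I(a;Y\mid w)\le\tfrac12\log(1+ds)=o(d).$$
We may thus condition on $a$. By dominated convergence, it suffices to treat $a=1$ with signal strength $\lambda$ in place of $sa^2$.

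Add the observation $\sqrt{dr}\,w+Z$, and let $F_d(\lambda,r)$ be the total information divided by $d$. By (F1), $F_d$ is concave in each variable, with
$$\partial_\lambda F_d=\tfrac12\big(g(1)-\mathbb Eg(\langle w,w^*\rangle)\big),\qquad \partial_rF_d=\tfrac12\big(1-\mathbb E\langle w,w^*\rangle\big).$$
Let $F$ be any subsequential limit. For the cube, $F(0,r)=I_0(r)$ by independence of the coordinates. For the sphere, the same holds by Lemma C.1, applied in both directions to $\sqrt r\,\xi$ and $\sqrt{dr}\,\xi/|\xi|$, with $\delta\to0$.

Given $w$, the information density is an $O(\sqrt d)$-Lipschitz function of the Gaussian noise. Its conditional law does not depend on $w$, because a group of orthogonal maps acts transitively on the support and preserves the prior. Its variance is therefore $O(d)$.

At each point of differentiability of $F$, Lemma C.3, with $V=w$ and scale $d$, gives $\langle w,w^*\rangle\to1-2\partial_rF$ in $L^1$. Hence, almost everywhere,
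$$\partial_\lambda F=H(\partial_rF),\qquad H(p)=\tfrac12\big(g(1)-g(1-2p)\big).$$
This $H$ is concave and nondecreasing on $[0,\frac12]$. Lemma C.4, with $q=1-2p$, gives the claimed value of $F(\lambda,0)$. ∎

## B The proofs of Theorems 1.1 and 3.2 and Corollary 1.2

**Proof of Theorems 3.2 and 1.1.** Proposition 4.1 gives
$$J(s)=\inf_q\{\mathbb ER(q(a))+sM(q)/2\}.$$
Let $H(p)=\frac12\log(1+2p/\Delta)$. By the duality in Lemma C.4, the limit (2) equals $\inf_s\{J(s)+\alpha H^\dagger(s/\alpha)\}$. Exchange the two infima and use
$$\inf_{s\ge0}\{sp+\alpha H^\dagger(s/\alpha)\}=\alpha H(p)$$
to obtain the stated formula.

Each minimizer defines an affine function of $\alpha$ that touches $\mathcal I$ from above. At a point of differentiability, its slope $\frac12\log(1+M(q)/\Delta)$ must equal $\mathcal I'(\alpha)$. This identifies the risk. Theorem 1.1 is the case $a=1$. ∎

**Proof of Corollary 1.2.** Let $A(q)$ be the ratio defining $\alpha_c$. For $0<q<1$, the objective in (1), minus its value at $0$, has the sign of $A(q)-\alpha$. Also $R(1)=\infty$.

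Since $g(q)\le g(1)q^3$ and $e^q\le1+q+q^2$ on $[0,1]$,
$$-\log\Big(1-\frac{g(q)}{\Delta+g(1)}\Big)<-\log(1-q^3)\le-\log(1-q)-q .$$
Thus $A>1$. Moreover, $A(q)\to\infty$ at both endpoints, so its minimum is attained, $\alpha_c>1$ and $q_c>0$.

For $\alpha<\alpha_c$, the minimizer is $0$ and $\mathcal I$ is linear. This proves part 1.

For $\alpha'>\alpha_c$, every minimizer is positive and satisfies $A(q_{\alpha'})<\alpha'$. Let $\alpha'\downarrow\alpha_c$ through points of differentiability. Then $\liminf q_{\alpha'}\ge q_c$. Part 2 follows because $\varepsilon_n$ is nonincreasing in $n$.

If $\varphi$ is Lipschitz, then $\sum\ell\mu_\ell^2<\infty$, so $g(1)-g(q)\le C(1-q)$. It follows that $A(1-\Delta)\to1$ as $\Delta\to0$. Comparing a minimizer in (1) with $q=1-\Delta$ gives
$$\frac\alpha2\log\Big(1+\frac{g(1)-g(q_\alpha)}\Delta\Big)\le\frac12\log\frac1\Delta+C\alpha .$$
This is part 3 at points of differentiability. Monotonicity extends it to all $\alpha>1$. ∎

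## C The proof of Theorem 3.1

The proof has four steps.

1. We keep only the Hermite degrees $3,\dots,L$, and give the learner a noisy view of each neuron, with strength $s$.
2. We show that the prediction error then asymptotically equals the average error in estimating the individual neurons.
3. We show that the predictive distribution at a fresh input is asymptotically Gaussian. This gives a differential equation for the limiting information, which we solve.
4. We remove the truncation and the extra observations.

### C.1 Background

We use the following standard facts, where $Z$ denotes independent standard Gaussian noise.

**(F1)** [9] For bounded $V$, the function $s\mapsto I(V;\sqrt sV+Z\mid O)$ is concave, with derivative $\frac12\mathbb E|V-\mathbb E[V\mid O,\sqrt sV+Z]|^2$.

**(F2)** [18] For $u\in\mathbb R^D$, we have $I(u;u+Z)\le\frac D2\log(1+\mathbb E|u|^2/D)\le\frac12\mathbb E|u|^2$. The left side is lower semicontinuous under weak convergence of the law of $u$.

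**(F3)** [18] If $A$ and $B$ are independent given $(\Theta,O)$, then $I(\Theta;A\mid B,O)\le I(\Theta;A\mid O)$. In particular, successive samples give nonincreasing information increments.

**(F4)** [16, 17] Let $P$ be a polynomial on $\mathbb R^d$ of degree at most $L$, with symmetric Hermite coefficient tensors $T_\ell$. Define the seminorm $\mathcal S(P)$ as the largest Schatten 4-norm of $T_\ell$, viewed as a $d^r\times d^{\ell-r}$ matrix, over $1\le r<\ell\le L$. These norms are the square roots of the usual contraction norms. If $L$ is fixed, $\mathbb EP_d(x)=0$, $|P_d|^2\to v$ and $\mathcal S(P_d)\to0$, then $P_d(x)$ converges in law to $N(0,v)$.

**(F5)** [10, 15] Let $\gamma,\gamma'$ be standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian, with correlations in $[0,\rho]$. Then
$$\mathbb P(\gamma\in B,\ \gamma'\in B)\le\mathbb P(\gamma\in B)^{2/(1+\rho)}.$$
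Also, $\mathbb EP(x)^4\le9^L|P|^4$ for polynomials of degree at most $L$.

**(F6)** If concave functions converge pointwise on an open interval, their one-sided derivatives converge wherever the limit is differentiable.

### C.2 Technical lemmas

#### C.2.1 Comparing two channels

**Lemma C.1.** *Let $u,u'$ be vectors determined by $(\Theta,X)$. Suppose $u'-u=v+v_0$, where $v_0$ lies in a subspace of dimension at most $D_0$ determined by $X$. Let $Z,Z'$ be standard Gaussian vectors with correlation $1-\delta$, independent of $(\Theta,X)$, where $0<\delta\le1$. Then*
$$I(\Theta;u'+Z'\mid X,u+Z)\le\delta\,\mathbb E|u|^2+\frac{\mathbb E|v|^2}\delta+\frac{D_0}2\log\Big(1+\frac{\mathbb E|u'-(1-\delta)u|^2}{\delta D_0}\Big).$$
*The last term is zero if $D_0=0$.*

*Proof.* Subtract $(1-\delta)(u+Z)$ from $u'+Z'$. The result has signal $v+v_0+\delta u$. Its noise is independent of $Z$ and has variance at least $\delta$. Drop the conditioning on $u+Z$ by (F3), and apply (F2) separately on the subspace and its orthogonal complement. ∎

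#### C.2.2 Stability of the posterior mean

The next two lemmas concern any sequence of models with parameter $\Theta$, observation $O$, scale $N\to\infty$, and a finite-dimensional vector $V=V(\Theta)$ with $|V|\le1$. For an independent Brownian motion $B$, let
$$S_s=NsV+\sqrt N B_s .$$
Assume that $I(\Theta;O,S_s)/N\to F(s)$ for every $s$. Fix $s>0$ at which $F$ is differentiable, and write
$$\mathcal O=(O,S_s),\qquad m=\mathbb E[V\mid\mathcal O],\qquad M=2F'(s).$$
By (F1) and (F6), $\mathbb E|V-m|^2\to M$. Put
$$b(h)=M-\frac{2(F(s+h)-F(s))}h,$$
so that $b(h)\to0$ as $h\downarrow0$.

**Lemma C.2.** *Let $U$ be any random variable with $\limsup I(V;U\mid\mathcal O)/N\le\delta$. Then*
$$\limsup\mathbb E\big|\mathbb E[V\mid\mathcal O,U]-m\big|^2\le\omega(\delta):=\inf_{h>0}\{b(h)+2\delta/h\}.$$
*Here $\omega(0)=0$, and $\omega(\delta)\to0$ as $\delta\to0$.*

*Proof.* Let $S'=\sqrt{Nh}\,V+Z$, with fresh noise $Z$. Sufficiency, the chain rule and (F2) give
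$$N(F(s+h)-F(s))+o(N)=I(V;S'\mid\mathcal O)\le I(V;U\mid\mathcal O)+\frac{Nh}2\,\mathbb E\big|V-\mathbb E[V\mid\mathcal O,U]\big|^2 .$$
The last expectation equals $\mathbb E|V-m|^2-\mathbb E|\mathbb E[V\mid\mathcal O,U]-m|^2$. Rearranging proves the claim. ∎

Let $\iota_u$ be the *information density* of $(O,S_u)$: the logarithm of its conditional density given $\Theta$ divided by its marginal density.

**Lemma C.3.** *Suppose also that $|V|^2$ converges in probability to a constant $Q$, and that $\operatorname{Var}\iota_u=o(N^2)$ for every $u>0$. Then $\langle V,V^*\rangle\to Q-M$ in $L^1$.*

*Proof.* Let $\sigma\in\{\pm1\}$ be the sign of $\langle V-m,V^*\rangle$, and let $U=(V^*,\sigma)$. Then $I(V;U\mid\mathcal O)\le\log2$, so Lemma C.2 gives
$$\mathbb E|\langle V-m,V^*\rangle|=\mathbb E\big\langle\mathbb E[V\mid\mathcal O,U]-m,\ \sigma V^*\big\rangle\to0 .$$
In the same way, $\mathbb E|\langle V^*-m,m\rangle|=\mathbb E|\langle V-m,m\rangle|\to0$. Therefore, in $L^1$,
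$$\langle V,V^*\rangle=|m|^2+o(1)=Q-|V-m|^2+o(1).$$

It remains to show that $|V-m|^2$ concentrates. Let $m_u=\mathbb E[V\mid O,S_u]$. Apply Itô's formula to the likelihood $\exp(\langle V,S_u\rangle-Nu|V|^2/2)$ and to its average under the law of $V$ given $O$. This yields
$$\iota_{s+h}-\iota_s=\frac N2\int_s^{s+h}|V-m_u|^2\,du+\sqrt N\int_s^{s+h}\langle V-m_u,dB_u\rangle .$$
The stochastic integral term has variance at most $4Nh$. Hence, for fixed $h$, the variance of $A_h=h^{-1}\int_s^{s+h}|V-m_u|^2du$ tends to zero.

By the martingale property and (F1), $h^{-1}\int_s^{s+h}\mathbb E|m_u-m|^2du\to b(h)$. Thus
$$\limsup\mathbb E\big|A_h-|V-m|^2\big|\le4\sqrt{b(h)} .$$
Letting $h\to0$ completes the proof. ∎

#### C.2.3 Solving the limiting equation

**Lemma C.4.** *Let $H\in C^2[0,\frac12]$ be concave and nondecreasing, and put $H^\dagger(v)=\max_p\{H(p)-pv\}$. Let $F(t,s)$ be Lipschitz on $[0,\infty)^2$ and concave in $s$. Suppose that $0\le\partial_sF\le\frac12$ and $\partial_tF=H(\partial_sF)$ almost everywhere. Then, for $t>0$,*
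$$F(t,0)=\inf_{s\ge0}\{F(0,s)+tH^\dagger(s/t)\}=\min_{0\le p\le1/2}\ \sup_{s\ge0}\{F(0,s)-sp+tH(p)\}.$$
*The second equality holds with $F(0,\cdot)$ replaced by any continuous concave function with slopes in $[0,\frac12]$.*

*Proof.* Let $F^\epsilon$ be a smooth average of translates of $F$ by vectors in $[0,\epsilon]^2$. Put $e_\epsilon=H(\partial_sF^\epsilon)-\partial_tF^\epsilon$. Then $e_\epsilon\ge0$ by Jensen's inequality, and $e_\epsilon\to0$ in $L^1$ on bounded sets.

Integrating along the segment from $(0,s)$ to $(t,0)$ gives $F^\epsilon(t,0)\le F^\epsilon(0,s)+tH^\dagger(s/t)$. This proves one inequality.

For the other, solve backwards in time
$$\sigma'(\tau)=-H'\big(\partial_sF^\epsilon(\tau,\sigma(\tau))\big),\qquad\sigma(t)=s_0\in[0,\delta].$$
The solution stays in $[s_0,s_0+tH'(0)]$. Along it, the derivative of $F^\epsilon$ is $H^\dagger(-\sigma')-e_\epsilon$. Convexity of $H^\dagger$ and monotonicity in $s$ give
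$$F^\epsilon(t,s_0)\ge F^\epsilon(0,\sigma(0)-s_0)+tH^\dagger\Big(\frac{\sigma(0)-s_0}t\Big)-\int_0^te_\epsilon(\tau,\sigma(\tau))\,d\tau .$$
The backward velocity $H'(\partial_sF^\epsilon)$ is nondecreasing in $s$, so $\partial\sigma(\tau)/\partial s_0\ge1$. The average of the last integral over $s_0$ is therefore at most $\delta^{-1}$ times the $L^1$ norm of $e_\epsilon$ on a fixed bounded set. Let $\epsilon\to0$ and then $\delta\to0$.

For the second equality, put $K(p)=\sup_s\{F(0,s)-sp\}$. By concavity,
$$F(0,s)=\inf_p\{sp+K(p)\},\qquad tH(p)=\inf_s\{sp+tH^\dagger(s/t)\}.$$
Both expressions in the statement thus equal $\inf_{s,p}\{sp+K(p)+tH^\dagger(s/t)\}$. The minimum over $p$ is attained by lower semicontinuity. ∎

#### C.2.4 The truncated network

Until §C.3, fix $L\ge3$ and replace $\varphi$ by $\sum_{\ell=3}^L\mu_\ell h_\ell$. Constants may depend on $L$. Write
$$\psi_i=a_i\varphi(\langle w_i,\cdot\rangle),\qquad f=k^{-1/2}\sum_i\psi_i,\qquad V=k^{-1/2}(\psi_1,\dots,\psi_k).$$
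Each $\psi_i$ lies in a finite-dimensional subspace of $L^2$ and is a $C$-Lipschitz function of $\theta_i$. Hermite orthogonality identifies it isometrically with $(\mu_\ell a_iw_i^{\otimes\ell})_{3\le\ell\le L}$. In particular, any two neurons satisfy
$$|\langle\psi,\psi'\rangle|\le|\langle w,w'\rangle|^3.\tag{3}$$

**Lemma C.5 (Typical networks).** *Outside an event of probability at most $e^{-c\sqrt d}$, the following hold for large $d$. Uniformly over unit vectors $u$ and $\kappa\in[0,1]$,*
$$\sum_j\min\{\kappa,|\langle w_j,u\rangle|^3\}\le C\kappa^{1/3}+o(1).\tag{4}$$
*Moreover, the Gram matrix of the $\psi_i$ has operator norm at most $2$, $|f|^2=|V|^2+o(1)$, and $\mathcal S(f)=o(1)$.*

*Proof.* Let $W_T$ be the matrix with rows $w_j$, $j\in T$, where $|T|=r$. By (P1) and a $\frac12$-net of the sphere,
$$\mathbb P(\|W_T\|_{\rm op}^2>4v)\le5^d2^re^{-cdv}.$$
A union bound shows that, with probability at least $1-e^{-d}$,
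$$\|W_T\|_{\rm op}^2\le C\big(1+r\log(ek/r)/d\big)\quad\text{for all }T .$$
The $r$th largest of the numbers $|\langle w_j,u\rangle|^3$ is then at most $Cr^{-3/2}+C(\log(ek/r)/d)^{3/2}$. Summing gives (4), with remainder $Ckd^{-3/2}$.

By (P1), we also have $\max_{i\ne j}|\langle w_i,w_j\rangle|\le d^{-1/4}$ with the required probability. Then (4) gives
$$\max_i\sum_{j\ne i}|\langle w_i,w_j\rangle|^3=o(1).$$
Together with (3), this proves the claims about the Gram matrix and $|f|^2$.

Let $W^{(r)}$ have rows $w_i^{\otimes r}$. The matrices in (F4) are constant multiples of
$$k^{-1/2}(W^{(r)})^\top\operatorname{diag}(a_i)\,W^{(\ell-r)} .$$
By symmetry we may assume $\ell-r\ge2$. The Schur product inequality gives $\|W^{(r)}\|_{\rm op}^2\le\|W^{(1)}\|_{\rm op}^2\le C(1+k/d)$. The fourth power of the Schatten 4-norm of $W^{(\ell-r)}$ is at most $\sum_{i,j}\langle w_i,w_j\rangle^4\le2k$. Hence $\mathcal S(f)^4\le C(1+k/d)^2/k\to0$. ∎

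All these quantities are always bounded by powers of $k$, so the exceptional event contributes $o(1)$ to their moments. In particular, $\mathbb Ef(x)^4\le C$ by (F5).

Define
$$F_d(t,s)=\frac1N\,I(\Theta;D_{\lfloor tN\rfloor},S_s).$$
By (F1)–(F3), a subsequence converges locally uniformly to a Lipschitz function $F$ that is concave in each variable. Along a further subsequence $\mathbb Ea^2$ converges, so $|V|^2$ converges in probability to a constant $Q$.

Call $(t,s)\in(0,\infty)^2$ *regular* if $F$ is differentiable there. Almost every point is regular. We use the notation of §C.2.2 with $O=D_n$ and $n=\lfloor tN\rfloor$.

**Lemma C.6.** *For all $t,s>0$, we have $\operatorname{Var}\iota_s=o(N^2)$.*

*Proof.* We apply the Efron–Stein inequality to the independent blocks $B_s$, $(x_j,z_j)$ and $\theta_i$.

*The Gaussian noise.* The gradient of $\iota_s$ in $B_s$ is $\sqrt N(V-m)$. By the Gaussian Poincaré inequality, this block contributes at most $4Ns$.

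*The samples.* Let $\mathbb E^*$ average over $f^*$ drawn from the posterior without sample $j$. Adding that sample changes the information density by
$$-z_j^2/2-\log\mathbb E^*\exp\big(-(y_j-f^*(x_j))^2/2\Delta\big).$$
This lies between $-z_j^2/2$ and $\mathbb E^*(y_j-f^*(x_j))^2/2\Delta$. Since $f^*(x_j)$ has the law of $f(x_j)$, the change has bounded second moment. The samples contribute $O(N)$ in total.

*The neurons.* Write $\iota_s=-|z|^2/2-|B_s|^2/2s-\Lambda(y,S_s)$, where
$$\Lambda(y,S)=\log\int\exp\Big(-\frac{|y-f_{\Theta'}(X)|^2}{2\Delta}-\frac{|S-NsV(\Theta')|^2}{2Ns}\Big)\,d\mathbb P(\Theta').$$
Resampling neuron $i$ replaces $\psi_i$ by $\psi_i'$. It changes $y$ by $u_i/\sqrt k$, where $u_i=(\psi_i'-\psi_i)(X)$. It changes $V$ by a vector $v_i$ supported on block $i$, with $|v_i|^2\le4/k$.

The function $\Lambda+|y|^2/2\Delta+|S|^2/2Ns$ is convex. So, with $r=y-\mathbb E[f(X)\mid\mathcal O]$, the resulting decrease of $\Lambda$ is at most
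$$\frac{\langle r,u_i\rangle}{\Delta\sqrt k}+\big\langle Ns(V-m)+\sqrt NB_s,\ v_i\big\rangle+\frac{|u_i|^2}{2\Delta k}+\frac{2Ns}k .$$
The one-sided form of Efron–Stein requires only the squares of these bounds. Since $\mathbb E|u_i|^4\le Cn^2$ and $v_i$ is independent of $B_s$, the last three terms contribute $O(N^2/k+N)$ after summing over $i$.

For $i\ne j$, (3) and (P1) give
$$\mathbb E\langle u_i,u_j\rangle^2\le n^2\,\mathbb E\langle\psi_i'-\psi_i,\psi_j'-\psi_j\rangle^2+Cn=o(n^2).$$
Also $\mathbb E|r|^4\le Cn^2$. Therefore
$$\frac1k\,\mathbb E\sum_i\langle r,u_i\rangle^2\le\frac1k\,(\mathbb E|r|^4)^{1/2}\Big(\sum_{i,j}\mathbb E\langle u_i,u_j\rangle^2\Big)^{1/2}=o(n^2).\qquad∎$$

#### C.2.5 Distinct neurons decouple

The next lemma rules out a posterior that mixes small groups of neurons. Such groups would have to survive a small perturbation of the randomness. By symmetry, however, any given pair is grouped with small probability, and rare events do not survive perturbation.

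**Lemma C.7.** *At every regular point, $\mathbb E|\langle f,f^*\rangle-\langle V,V^*\rangle|\to0$.*

*Proof.* Let $m_i=\mathbb E[\psi_i\mid\mathcal O]$. Let $\beta$ be the posterior mean of the operator norm of the Gram matrix of the $\psi_i$. Jensen's inequality gives
$$\sum_j\langle m_j,u\rangle^2\le\beta|u|^2\quad\text{for all }u.\tag{5}$$
By Lemma C.5 and the independence of $\Theta$ and $X$, we have $\mathbb E[\beta\mid X]\le3$ for large $d$, and $\mathbb P(\beta>3)\to0$.

*Step 1: the estimation errors are nearly orthogonal to any short list.* Let $u_1,\dots,u_k$ have norm at most one and be jointly independent of $\Theta$ given $\mathcal O$. We claim that
$$\mathbb E\,\frac1k\sum_i\max_j|\langle\psi_i-m_i,u_j\rangle|\to0.\tag{6}$$
Let $U$ consist of the list together with, for each $i$, a maximizing index $j(i)$ and the corresponding sign $\sigma_i$. Then $I(V;U\mid\mathcal O)\le k\log(2k)=o(N)$. The left side of (6) equals
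$$\mathbb E\big\langle\mathbb E[V\mid\mathcal O,U]-m,\ k^{-1/2}(\sigma_iu_{j(i)})_i\big\rangle,$$
which tends to zero by Lemma C.2.

*Step 2: the posterior mean is noise stable.* By (P2), given $X$, the whole model is a function of the standard Gaussian vector
$$\gamma=(\xi_1,\dots,\xi_k,\ z,\ B_s/\sqrt s).$$
Fix $\delta\in(0,1)$ and build a second model from the same $X$ and a correlated copy $\gamma'$. Give the two noise blocks correlation $1-\delta$. Give the $\xi_i$ a fixed correlation below one, chosen by (P2) so that $\limsup\mathbb E|\psi_i-\psi_i'|^2\le\delta^2$. All correlations are then at most some $\rho<1$ that does not depend on $d$.

The differences $\psi_i-\psi_i'$ are independent and centred, so
$$\mathbb E|f-f'|^2=\mathbb E|V-V'|^2\le\delta^2+o(1).$$
Apply Lemma C.1 with parameter $(\Theta,\Theta')$ and $u=(f(X)/\sqrt\Delta,\sqrt{Ns}\,V)$. It gives $I(V;\mathcal O'\mid\mathcal O)\le C\delta N$ for large $d$, and the same bound with the two models exchanged.

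By Lemma C.2, $m$ is close to $\mathbb E[V\mid\mathcal O,\mathcal O']$ and $m'$ is close to $\mathbb E[V'\mid\mathcal O,\mathcal O']$. These two conditional means are close by Jensen's inequality. Altogether,
$$\limsup\mathbb E|m-m'|^2\le6\,\omega(C\delta)+3\delta^2.\tag{7}$$

*Step 3: distinct posterior means are nearly orthogonal.* Fix $\tau\in(0,1)$. For $i\ne j$, let $E_{ij}$ be the event $|\langle m_i,m_j\rangle|>\tau/2$, and let $E'_{ij}$ be the same event in the second model.

The $m_i$ are exchangeable given $X$, so (5) gives $\mathbb P(E_{ij}\mid X)\le12/(\tau^2(k-1))$. By (F5), applied conditionally on $X$,
$$\sum_{i\ne j}\mathbb P(E_{ij}\cap E'_{ij})\le C_\tau\,k^{2-2/(1+\rho)}=o(k).$$

Call $i$ *unstable* if $|m_i-m_i'|>\tau/4$. The expected number of unstable indices is at most $16k\,\mathbb E|m-m'|^2/\tau^2$. If $|\langle m_i,m_j\rangle|>\tau$, then either $E_{ij}\cap E'_{ij}$ occurs or one of $i,j$ is unstable. When $\beta\le3$, each index has at most $3/\tau^2$ such partners, by (5).

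The expected fraction of indices $i$ with $\max_{j\ne i}|\langle m_i,m_j\rangle|>\tau$ is thus at most $C\tau^{-4}\,\mathbb E|m-m'|^2+o(1)$. Use (7), let $\delta\to0$, and then let $\tau\to0$. We obtain
$$\mathbb E\,\frac1k\sum_i\max_{j\ne i}|\langle m_i,m_j\rangle|\to0.\tag{8}$$

*Step 4: summing the overlaps.* Let $\kappa_i=\max_{j\ne i}|\langle\psi_i,\psi_j^*\rangle|$, and decompose
$$\langle\psi_i,\psi_j^*\rangle=\langle\psi_i-m_i,\psi_j^*\rangle+\langle m_i,\psi_j^*-m_j\rangle+\langle m_i,m_j\rangle .$$
The first and third terms are controlled by (6) and (8).

For the second, apply (6) to $\Theta^*$ with the list $(m_i)$. In expectation, only $o(k)$ indices $j$ satisfy $\max_i|\langle m_i,\psi_j^*-m_j\rangle|>\tau$. When $\beta\le3$, each such $j$ affects at most $12/\tau^2$ indices $i$, by (5). We conclude that $\mathbb E\,k^{-1}\sum_i\kappa_i\to0$.

Finally, apply (3), and then (4) to $\Theta^*$, which has the same law as $\Theta$:
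$$\mathbb E|\langle f,f^*\rangle-\langle V,V^*\rangle|\le\mathbb E\,\frac1k\sum_i\sum_{j\ne i}\min\{\kappa_i,|\langle w_i,w_j^*\rangle|^3\}\le C\,\mathbb E\,\frac1k\sum_i\kappa_i^{1/3}+o(1).$$
The right side tends to zero by Jensen's inequality. ∎

#### C.2.6 The information in one more sample

**Lemma C.8.** *At every regular point, with $M=2\partial_sF$,*
$$\mathbb E\big|f-\mathbb E[f\mid\mathcal O]\big|^2\to M\qquad\text{and}\qquad\partial_tF=\tfrac12\log(1+M/\Delta).$$

*Proof.* Lemmas C.3 and C.5–C.7 give $|f|^2\to Q$ and $\langle f,f^*\rangle\to Q-M$ in $L^1$. Let $\hat f=\mathbb E[f\mid\mathcal O]$. Taking conditional expectations shows that $\langle f,\hat f\rangle$ and $|\hat f|^2$ also tend to $Q-M$. Hence, in $L^1$,
$$|f-\hat f|^2\to M,\qquad|f-f^*|^2\to2M .$$
Since $\mathcal S$ is a seminorm, both differences have expected $\mathcal S$-value at most $2\,\mathbb E\mathcal S(f)\to0$.

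Let $x$ be a fresh input. Let $\nu$ be the conditional law of $f(x)-\hat f(x)$ given $(\mathcal O,x)$, with characteristic function $\hat\nu$. Apply (F4) to the two differences, conditionally on everything except $x$. For each real $u$,
$$\mathbb E\hat\nu(u)=\mathbb Ee^{\mathrm iu(f-\hat f)(x)}\to e^{-u^2M/2},\qquad\mathbb E|\hat\nu(u)|^2=\mathbb Ee^{\mathrm iu(f-f^*)(x)}\to e^{-u^2M}.$$
Thus $\hat\nu(u)\to e^{-u^2M/2}$ in $L^2$. It follows that $\nu$ converges weakly to $N(0,M)$ in probability.

The information increment from one more sample is the expected information of the scalar Gaussian channel with input law $\nu$ and noise variance $\Delta$. Its limit inferior is at least $\frac12\log(1+M/\Delta)$, by lower semicontinuity and Fatou's lemma. Its limit superior is at most the same value, by (F2) and Jensen's inequality. By (F3) and (F6), the increment also converges to $\partial_tF$. ∎

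### C.3 Proof of Theorem 3.1

We return to the original activation, and mark truncated objects with a superscript $L$. It suffices to prove the result along a further subsequence of any given subsequence. By a diagonal argument, we may assume that the limits in §C.2.4 exist for every $L$. Let
$$\delta_L=\max\Big\{\frac1L,\ \Big(\sum_{\ell>L}\mu_\ell^2\Big)^{1/2}\Big\}.$$
Constants below do not depend on $L$.

**The mutual information.** By Lemma C.8, $F^L$ satisfies the hypotheses of Lemma C.4 with $H(p)=\frac12\log(1+2p/\Delta)$. At $t=0$ the neurons are observed independently, so (F2) and (F3) give
$$0\le J(s)-F^L(0,s)\le s\delta_L^2/2 .$$
Since $H^\dagger(v)=0$ for $v\ge1/\Delta$, the infimum in Lemma C.4 can be restricted to $s\le t/\Delta$. Therefore
$$F^L(t,0)\to\mathcal I(t)\quad\text{as }L\to\infty.\tag{9}$$

Subtract from each network its prior mean. This is a known function, so information and risk are unchanged. Splitting by Hermite degree then gives
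$$f=f^{\rm low}+f^L+f^{\rm tail},\qquad\mathbb E|f|^2\le1,\qquad\mathbb E|f^{\rm tail}|^2\le\delta_L^2,\tag{10}$$
because each term is a normalized sum of independent centred functions.

The term $f^{\rm low}$ lies in a fixed space of dimension $D_0$. We may take $D_0=d+1$ if $\mu_2=0$, and $D_0\le(d+1)^2$ otherwise. In both cases $D_0=o(N)$, by (i) and (ii).

Generate $D_n$ and $D_n^L$ from the same inputs, with noise correlation $1-\delta_L$. Lemma C.1 gives, for $n\le\alpha N$,
$$I(\Theta;D_n^L\mid D_n)+I(\Theta;D_n\mid D_n^L)\le C\delta_LN+o(N).\tag{11}$$
Together with (9), this proves (2).

**Lower bound on the risk.** Suppose $\mathcal I$ is differentiable at $\alpha$. Each minimizer in (2) gives a supporting line, so
$$\mathcal I'(\alpha)=\tfrac12\log(1+M_\alpha/\Delta),$$
and the minimizer is unique. By (F3) and (F6), $I_{n+1}-I_n\to\mathcal I'(\alpha)$. By (F2), $I_{n+1}-I_n\le\frac12\log(1+\varepsilon_n/\Delta)$. Hence $\liminf\varepsilon_n\ge M_\alpha$.

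**Upper bound on the risk.** Fix $h\in(0,\alpha/4)$. For each $L$, choose a regular point $(t_L,s_L)$ of $F^L$ with $\alpha-2h<t_L<\alpha-h$ and $s_L<\delta_L$. Let $M_L=2\partial_sF^L(t_L,s_L)$.

By (9) and the Lipschitz bound in $s$, we have $F^L(\cdot,s_L)\to\mathcal I$. Concavity in $t$ and Lemma C.8 give
$$\limsup_{L\to\infty}\tfrac12\log(1+M_L/\Delta)\le\frac{\mathcal I(\alpha-2h)-\mathcal I(\alpha-3h)}h.\tag{12}$$

Let $n'=\lfloor t_LN\rfloor$, and consider the extra observations
$$U=\big(D^L_{n'},\ S^L_{s_L},\ \sqrt{\delta_LN}\,f^{\rm low}+Z\big).$$
By (11), (F2) and (F3), $I(\Theta;U\mid D_{n'})\le C\delta_LN+o(N)$.

From $U$ one can estimate $f^{\rm low}$ with mean squared error $D_0/(\delta_LN)=o(1)$. By Lemma C.8, one can estimate $f^L$ with mean squared error $M_L+o(1)$. The risk given $U$ is therefore at most $(\sqrt{M_L}+\delta_L)^2+o(1)$.

We now remove $U$. The chain rule and data processing give
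$$\sum_{j=n'}^{n-1}I(y_{j+1};U\mid D_j,x_{j+1})\le I(\Theta;U\mid D_{n'}).$$
So for some $j$ in this range, the summand is at most $C\delta_L/h+o(1)$.

Put $Y=y_{j+1}$. The variables $Y^2$ are uniformly integrable in $d$. Indeed, for any $L'$, the noise plus the part of $f(x)$ of degree at most $L'$ has bounded fourth moment, since that part is a normalized centred i.i.d. sum given $x$. The remainder has second moment at most $\delta_{L'}^2$.

Clip $Y$ at $\pm K$ and apply Pinsker's inequality. The reduction in risk due to $U$ satisfies
$$\mathbb E\big(\mathbb E[Y\mid D_j,x_{j+1},U]-\mathbb E[Y\mid D_j,x_{j+1}]\big)^2\le\frac{CK^2\delta_L}h+2\,\mathbb E[Y^2;|Y|>K]+o(1).$$
Since $\varepsilon_n\le\varepsilon_j$, it follows that
$$\limsup_d\varepsilon_n\le(\sqrt{M_L}+\delta_L)^2+\frac{CK^2\delta_L}h+2\limsup_d\mathbb E[Y^2;|Y|>K].$$
Let $L\to\infty$, then $K\to\infty$, and then $h\to0$. By (12) and differentiability at $\alpha$, we obtain $\limsup\varepsilon_n\le M_\alpha$. ∎

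### C.4 Proof of Remark 3.3

Given $X$ and the $w_i$, the vector $f(X)$ lies in a known subspace of dimension at most $k$. Independence of the readouts and weights, together with (F2), gives
$$I\big((a_i);D_n\big)\le I\big((a_i);D_n\mid(w_i)\big)\le\frac k2\log\Big(1+\frac n{k\Delta}\Big)=o(N).$$
Revealing the readouts therefore leaves $\mathcal I$ unchanged, and the lower bound on the risk in §C.3 still applies. The upper bound persists because extra information cannot increase the risk.

For $w\sim N(0,I_d/d)$ and Lipschitz $\varphi$,
$$\mathbb E\big(\varphi(\langle w,x\rangle)-\varphi(\langle w/|w|,x\rangle)\big)^2\le C\,\mathbb E(|w|-1)^2\to0 .$$
After centring, the Gaussian and spherical networks thus differ by $o(1)$ in mean square. Include this difference in $f^{\rm tail}$ in (10). The argument of §C.3 uses only the second moment of that term, so it applies unchanged. ∎
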